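# A Hölder error bound for impact-free solutions of analytic Karush–Kuhn–Tucker systems with inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Karush–Kuhn–Tucker (KKT) systems with an inertial term, that is, the equations of mechanical systems with frictionless unilateral constraints. For real-analytic data and a base solution without impacts, we bound the primal error of an approximate solution by a power of its residual and initial error. The bound is uniform as long as the variation of the velocity and the total mass of the multiplier stay bounded. No constraint qualification is needed: multipliers may be nonunique, the active set may change, and the approximate solution may have any number of impacts. The exponent depends only on the numbers of variables, constraints and singular instants of the base solution, and not on the orders of degeneracy. It equals 1/2 when there are no singular instants, and in general it must decay exponentially with their number. Under the Mangasarian–Fromovitz condition, we deduce Hölder sensitivity of such base solutions to nonanalytic perturbations, and convergence rates for their penalty and time-stepping approximations.

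**Key words:** KKT system, Nonunique multipliers, Sensitivity analysis, Error bound, Unilateral constraints

**AMS subject classifications:** 90C31, 90C33, 70F35, 65L70

## 1. Introduction

Let $M:\mathbf R\times\mathbf R^n\to\mathbf R^{n\times n}$, $\Phi:\mathbf R\times\mathbf R^n\times\mathbf R^n\to\mathbf R^n$ and $G:\mathbf R\times\mathbf R^n\to\mathbf R^m$ be real-analytic, with $M$ symmetric positive definite. This paper deals with the *KKT system with inertia*

$$
\begin{gathered}
M(t,x)\ddot x+\Phi(t,x,\dot x)-G_x(t,x)^T\mu=0,\\
\mu\ge0,\qquad G(t,x)\ge0,\qquad\langle\mu,G(t,x)\rangle=0,
\end{gathered}\tag{1.1}
$$

for $t\in[0,T]$.

Without the terms in $\ddot x$ and $\dot x$, this is a parametric KKT system along an arc of parameters. Izmailov and Solodov [7] gave conditions under which a solution of such a system continues to an arc of solutions even though its multiplier is not unique. They also observed that higher-order terms of the perturbation may decide which branch is taken. With inertia, (1.1) describes frictionless contact, where nonunique multipliers are commonplace: a table on four legs has them. We ask whether the primal arc is nevertheless stable, and at what rate.

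Two lines of earlier work bear on this question. The first concerns *error bounds*, which estimate the distance to the solutions by the residual. For static KKT systems, Lipschitzian bounds hold under second-order conditions [6], and Hölderian bounds hold for analytic data [9]. The latter come from the finite-dimensional Łojasiewicz inequality. Their exponent deteriorates with the order of degeneracy, as the equation $x^p=0$ shows.

The second concerns *well-posedness* of (1.1), in the formulation with measure multipliers due to Schatzman [13] and Moreau [11]. Uniqueness fails for $C^\infty$ data [4, 13]. Ballard [1] proved existence and uniqueness for analytic data, a prescribed impact law and linearly independent active constraints. Continuous dependence is known for one degree of freedom [14], and under conditions on the angles between the constraints [1, 12]. For dependent constraints, Bernicot and Lefebvre-Lepot [2] obtained solutions as limits of a time-stepping scheme, by compactness. These results allow impacts, but they are qualitative. We know of no estimate that covers several general contacts through changes of the active set, even under linear independence.

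In Section 2 we state a Hölder error bound around every impact-free solution of (1.1), for approximate solutions of bounded size. The base solution may leave, graze or smoothly join the constraints, and the rank of the active gradients may change along it. Unlike in the static case, the exponent does not depend on how degenerate these events are. Sections 3–5 contain the proof. Section 6 shows what cannot be improved.

We use a relative energy, as in [5] and in the uniqueness proof of [1]. The construction of Taylor coefficients from complementarity problems goes back to [8, 1]. The main new tool, in Section 4, is a moving frame for the polytope of positions accessible with a given relative energy. It takes the place of the coordinates that independent constraints would provide.

Our notation is as follows. Subscripts $t,x,y$ denote partial derivatives, and $z^\pm=\max\{\pm z,0\}$ componentwise. For an index set $J$, $A_J$ consists of the corresponding rows of $A$. The letter $C$ denotes constants that may change from line to line.

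A *trial pair* $(x,\lambda)$ on $[0,T']$, $T'\le T$, consists of a primitive $x$ of a right-continuous function $\dot x$ of bounded variation, and a finite $\mathbf R^m_+$-valued measure $\lambda$ on $(0,T']$. The measure replaces $\mu\,dt$, and we write $|\lambda|=\sum_i\lambda_i$. The *size* of the pair is

$$\sup|x|+\sup|\dot x|+\operatorname{Var}\dot x+|\lambda|((0,T']).$$

With $\dot x^*(t)=(\dot x(t-)+\dot x(t))/2$ and the data evaluated along $x$, put

$$
f(t)=\int_{(0,t]}\big(M\,d\dot x+\Phi\,ds-G_x^T\,d\lambda\big),\qquad
w(t)=\int_{(0,t]}\langle G_t+G_x\dot x^*,d\lambda\rangle .
$$

The *residual* is the least $\varepsilon\ge0$ such that, for all $t$ and $i$,

$$
|f(t)|\le\varepsilon,\qquad G_i(t,x(t))\ge-\varepsilon,\qquad\int\langle G^+,d\lambda\rangle\le\varepsilon,\qquad w(t)\le\varepsilon.\tag{1.2}
$$

We call $x$ a *motion* if the residual is zero for some $\lambda$. For a motion with time-independent constraints, $w$ is the sum of the jumps of the kinetic energy. Thus every impact law that creates no energy is allowed.

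A motion $a$ on $[0,T]$ is *impact-free* if $\dot a$ is continuous and $\frac d{dt}G_i(t,a(t))\ge0$ whenever $G_i(t,a(t))=0$. The second requirement only excludes an impact at $t=T$. Wherever an arc $a$ is smooth, we set

$$
g(t)=G(t,a(t)),\qquad A(t)=G_x(t,a(t)),\qquad F(t)=M(t,a)\ddot a+\Phi(t,a,\dot a),\tag{1.3}
$$

and define the multiplier set and the index sets

$$
\begin{gathered}
\mathcal M(t)=\{\mu\ge0\mid A(t)^T\mu=F(t),\ \langle\mu,g(t)\rangle=0\},\qquad I(t)=\{i\mid g_i(t)=0\},\\
I_+(t)=\{i\mid\mu_i>0\text{ for some }\mu\in\mathcal M(t)\},\qquad I_0(t)=I(t)\setminus I_+(t).
\end{gathered}
$$

We use two conditions on a motion $a$.

- An instant is *regular* if, in a neighborhood of it in $[0,T]$, $a$ is analytic, $\mathcal M(t)\ne\emptyset$, and $I(t)$, $I_+(t)$ and $\operatorname{rank}A_{I_+}(t)$ are constant. Otherwise it is *singular*. Ranks are taken only along $a$, so this is not a constraint qualification.
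- The *Mangasarian–Fromovitz constraint qualification* (MFCQ) holds along $a$ if for each $t$ there is $\zeta$ with $A_{I(t)}(t)\zeta>0$.

## 2. The error bound and its consequences

The *error* of a trial pair at time $t$ is $|x(t)-a(t)|+|\dot x(t)-\dot a(t)|$.

**Theorem 2.1.** *There is $\kappa_0\in(0,1)$, depending only on $n$ and $m$, with the following property. Let $a$ be an impact-free motion of the analytic system (1.1) on $[0,T]$. Then the number $S$ of its singular instants is finite. For every $\Lambda$ there is $C$ such that*

$$
|x(t)-a(t)|+|\dot x(t)-\dot a(t)|\le C\varepsilon^{\kappa},\qquad\kappa=\tfrac12\kappa_0^S,\qquad t\in[0,T'],\tag{2.1}
$$

*for every trial pair of size at most $\Lambda$ whose residual and initial error are at most $\varepsilon\le1$.*

*If $S=0$ and $I_0(t)=\emptyset$, then also $|x(t)-a(t)|\le C\varepsilon$.*

The residual is weak enough to cover the usual approximations of (1.1). One of them is the scheme of [15, 10, 2]. It starts from $x^0=a(0)$, $v^0=\dot a(0)$, sets $t_j=jh$ and $x^j=x^{j-1}+hv^{j-1}$, and solves the static KKT system

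$$
\begin{gathered}
M(v^j-v^{j-1})+h\Phi-G_x^T\lambda^j=0,\\
0\le\lambda^j\ \perp\ G+h(G_t+G_xv^j)\ge0,
\end{gathered}\tag{2.2}
$$

with the data evaluated at $(t_j,x^j,v^{j-1})$.

**Corollary 2.1.** *In the setting of Theorem 2.1, let MFCQ hold along $a$. Then the following estimates hold uniformly in $t$.*

*(a) Let $\tilde\Phi$ be continuous, let $\tilde G$ be $C^1$, and let $\tilde\Phi-\Phi$, $\tilde G-G$ and $\tilde G'-G'$ be bounded by a small $\sigma$. Every motion of the perturbed system with initial error at most $\sigma$ has error $O(\sigma^\kappa)$.*

*(b) Replace the second line of (1.1) by $\mu_i=k_iG_i^-(t,x)$, with arbitrary $k_i\ge k$ and $k$ large. The solution with the initial data of $a$ exists on $[0,T]$ and has error $O(k^{-\kappa/2})$.*

*(c) For small $h$, scheme (2.2) is well defined, and the piecewise linear interpolant of the points $x^j$ has error $O(h^\kappa)$.*

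*If $S=0$ and $I_0(t)=\emptyset$, the position errors in (a) and (c) are $O(\sigma)$ and $O(h)$.*

*Proof.* By a partition of unity and compactness, there are a smooth $\zeta(t)$ and $\delta>0$ such that $G_{i,x}(t,x)\zeta(t)\ge1$ whenever $|x-a(t)|\le\delta$ and $G_i(t,x)\le\delta$.

Suppose that the error is less than $\delta$ on $[0,T')$. We bound the size and the residual on $[0,T']$, independently of $T'$. Theorem 2.1 then makes the error at $T'$ less than $\delta/2$, and the assertions follow by continuation (in (c), by induction over $T'=t_j$).

In each case $\lambda_i$ will be supported where $G_i\le\delta$. As long as the velocity is bounded, testing the equation of motion with $\zeta$ and integrating by parts bounds the mass of $\lambda$. The equation then bounds $\operatorname{Var}\dot x$.

In (a), this argument applies on $[0,T')$. For a velocity jump $u$ at $T'$, the same test gives $|\lambda|(\{T'\})\le C|u|$. The work inequality of the perturbed system gives $|u|^2\le C(1+|u|)$. So the size is bounded, and the residual for the original data is $O(\sigma)$.

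In (b), we have $f=0$, $\langle G^+,\mu\rangle=0$ and $w=-\frac12\sum k_i(G_i^-)^2$. Since the size is bounded, so is $w$. The residual is therefore $O(k^{-1/2})$.

In (c), the linearized constraints of the preceding steps give $G\ge-Ch^2$ on $[0,t_j]$. Hence a fixed large multiple of $\zeta(t_j)$ satisfies the constraints in (2.2). It follows that $v^j$ exists and is bounded, being a projection onto this polyhedron. Also $G_i\le Ch$ whenever $\lambda^j_i>0$. Let $\lambda$ have the atoms $\lambda^j$ at $t_j$. Then the size is bounded, and the first three inequalities in (1.2) hold with $\varepsilon=O(h)$. The jump of $w$ at $t_j$ is

$$
-h^{-1}\langle G,\lambda^j\rangle-\tfrac12\langle v^j-v^{j-1},M(v^j-v^{j-1})+h\Phi\rangle\le Ch|\lambda^j|+Ch^2,
$$

so $w\le Ch$ as well. $\square$

## 3. Relative energy and regular instants

From now on, trial pairs have size at most $\Lambda$ and satisfy (1.2) with $\varepsilon\le1$. Constants may depend on the data, $a$ and $\Lambda$. All estimates run forward in time and refer to the part of the interval on which the pair is defined.

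Let $a$ be an analytic arc on a compact interval. Put

$$
y=x-a,\qquad H(t,y)=G(t,a(t)+y),\qquad U=\varepsilon-w\ge0,
$$

$$
E=\tfrac12\langle M\dot y,\dot y\rangle+\langle F,y\rangle+U,\qquad D=|y|+|\dot y|+U+\varepsilon,
$$

where $M=M(t,x(t))$. Note that $D$ is bounded. By the definitions of $f$, $w$ and $F$,

$$
M\,d\dot y=H_y^Td\lambda-F\,dt+df+O(|y|+|\dot y|)\,dt,\qquad dU=-\langle H_t+H_y\dot y^*,d\lambda\rangle.\tag{3.1}
$$

Let $r(t)$ be Lipschitz-continuous. Multiply the first relation by $\dot y^*-r$ and add the second. Use the product rule $d\langle u,v\rangle=\langle u^*,dv\rangle+\langle v^*,du\rangle$, and integrate the term with $df$ by parts. This gives

$$
\begin{aligned}
\big[E-\langle M\dot y,r\rangle\big]_s^t={}&-\int_{(s,t]}\langle H_t+H_yr,d\lambda\rangle+\int_s^t\big(\langle\dot F,y\rangle+\langle F,r\rangle-\langle M\dot y,\dot r\rangle\big)\\
&+O\Big(\int_s^t(|y|^2+|\dot y|^2+|r|^2)\Big)+O\Big(\varepsilon\Big(1+\sup|r|+\int_s^t|\dot r|\Big)\Big).
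\end{aligned}\tag{3.2}
$$

We have no control over how $\lambda$ is distributed among the constraints. So we must choose $r$ to make every component of $H_t+H_yr$ almost nonnegative at contact.

**Proposition 3.1.** *If $a$ is a motion and all instants of $[s,s']$ are regular, then $D(t)\le CD(s)^{1/2}$ on $[s,s']$. Moreover, the last assertion of Theorem 2.1 holds.*

*Proof.* The orthogonal projector $Z(t)$ onto $\ker A_{I_+}(t)$ is analytic, and $ZF=0$. At each instant there is a multiplier with support $I_+$. By constancy of the rank, it extends continuously to nearby instants. We can therefore choose bounded multipliers whose components in $I_+$ are bounded away from zero.

At each instant there is also $\xi$ with $A_{I_+}\xi=0$ and $A_{I_0}\xi>0$. Otherwise Motzkin's theorem would give a multiplier with larger support. Using $Z$ and a partition of unity, take $\xi(t)$ smooth, with $A_{I_0}\xi\ge1$.

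Let $p=|\langle F,y\rangle|+|y|^2+\varepsilon$. For $i\in I$ we have $A_iy\ge-\varepsilon-C|y|^2$. With the chosen multipliers, this yields

$$
\langle F,y\rangle\ge-C(\varepsilon+|y|^2),\qquad|y-Zy|\le C|A_{I_+}y|\le Cp.\tag{3.3}
$$

Take $r=\dot Zy+k|y|\xi$ with a large constant $k$. Differentiating $A_{I_+}Z=0$ and $ZF=0$, we find

$$
\dot A_{I_+}y+A_{I_+}r=\dot A_{I_+}(y-Zy)=O(p),\qquad\langle\dot F,y\rangle+\langle F,r\rangle=O(p).
$$

The choice of $k$ gives $\dot A_{I_0}y+A_{I_0}r\ge0$. For $i\notin I$, we have $1\le C(H_i^++|y|^2)$. Consequently $H_{i,t}+H_{i,y}r\ge-C(p+H_i^+)$ for all $i$.

Put $e=|\dot y|^2+U+p$. We have $|r|\le C|y|$, $|\dot r|\le C(|y|+|\dot y|)$ and $|y(t)|^2\le|y(s)|^2+\int_s^te$. Since $p$ is continuous, $p(t)\le e(t-)$. Thus (3.2) and (3.3) give

$$
e(t)\le Ce(s)+C\int_{(s,t]}e(t'-)\,(dt'+d|\lambda|).
$$

Gronwall's inequality for measures yields $e(t)\le Ce(s)\le CD(s)$, which proves the first assertion.

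Now let $S=0$ and $I_0=\emptyset$, and let the initial error be at most $\varepsilon$. Then $|y|^2+|\dot y|^2+|y-Zy|\le C\varepsilon$, and $\lambda_i$ has mass $O(\varepsilon)$ for $i\notin I$. Put $M_a=M(t,a)$, and let $\Phi_v$ be the derivative of $\Phi$ in the velocity along $a$. The first relation in (3.1) can be written more precisely as

$$
M_a\,d\dot y=H_y^Td\lambda-F\,dt+df-\Phi_v\dot y\,dt+O(|y|)(dt+|d\dot y|)+O(\varepsilon)\,dt.
$$

Multiply by $Z$, noting that $ZF=0$ and $ZH_{I,y}^T=O(|y|)$. Integrate, and treat the terms linear in $d\dot y$, $\dot y$ and $df$ by parts. We obtain $ZM_a\dot y(t)=O(\varepsilon+\sup_{[0,t]}|y|)$. Since $ZM_a$ is injective on $\operatorname{im}Z$, another integration gives

$$|y(t)|\le C\varepsilon+C\int_0^t\sup_{[0,t']}|y|\,dt'.$$

Hence $|y|\le C\varepsilon$. $\square$

## 4. Passage through a singular instant

We place the instant at $t=0$ and work on one side of it. After a linear change of variables, $M(0,a(0))$ is the identity. We make the following assumptions.

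- (H1) The arc $a$ is analytic on $[0,\tau_0]$ or on $[-\tau_0,0]$. Moreover $g(0)\ge0$, and $\dot g_i(0)\ge0$ whenever $g_i(0)=0$.
- (H2) For $t\ne0$ there is $\mu(t)\in[0,1/|t|]^m$ with $F=A^T\mu$ and $\langle\mu,g^+\rangle=0$.

We do not yet require $g\ge0$. For small $\tau_0$, the functions $g_i^\pm$ are analytic. Write $\theta=t\,d/dt$.

We begin with a rough estimate. Let $\tau$ be small, let $[s,t]\subset[-\tau,\tau]$ lie on the given side, and let $D(s)\le\tau$. Then $|y|\le C\tau$ on $[s,t]$. If $g_i(0)=0$, then $H_{i,t}\ge-C\tau$ there. Otherwise $\lambda_i$ has mass $O(\varepsilon)$ there. So (3.2) with $r=0$ gives

$$
|\dot y(t)|^2+U(t)\le C\tau,\qquad|y(t)|\le D(s)+C\tau^{3/2}.\tag{4.1}
$$

For the finer estimate, fix $C_0$ such that $|H_i-g_i-A_iy|\le(C_0-1)\|y\|_\infty^2$ for small $y$. For small $t\neq0$ and $\rho>0$, define

$$
\ell_i(y)=g_i^++A_iy+C_0\rho^2,
$$

$$
Q=\{y\mid\|y\|_\infty\le\rho,\ \ \langle F,y\rangle\le\rho^2/t^2,\ \ \ell_i(y)\ge0\ \ \forall i\}.
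$$

This polytope contains a ball about $0$ of radius $\rho^2/C$. By (H2),

$$
\langle F,y\rangle\ge-C\rho^2/|t|\qquad\text{on }Q.\tag{4.2}
$$

Choose vertices $v_1,\dots,v_n$ of $Q$ successively, each as far as possible from the span of its predecessors. Let $e_k$ be the component of $v_k$ orthogonal to that span, and let $d_k$ be a coordinate of $e_k$ of largest modulus. Put

$$
X=(e_1\ \cdots\ e_n),\qquad Y=X\operatorname{diag}(d_k)^{-1},\qquad c=\frac{v_1+\dots+v_n}{n+1}.
$$

By construction, $X^{-1}Q\subset[-1,1]^n$. The matrix $X^{-1}(v_1\cdots v_n)$ is triangular, with unit diagonal and entries in $[-1,1]$, so its inverse is bounded. For an affine function $\varphi$, the coefficients of $z\mapsto\varphi(Xz)$ are therefore bounded by a constant times the largest of $|\varphi(0)|,|\varphi(v_1)|,\dots,|\varphi(v_n)|$. If $\varphi\ge0$ on $Q$, these values are at most $(n+1)\varphi(c)$. Together with (4.2), this shows that the following quantities are bounded:

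$$
\begin{gathered}
d_k/\rho,\quad\rho^2/d_k,\quad\ell_i(c),\quad\text{the entries of }Y\text{ and }c/\rho,\\
\text{the coefficients of }\ \ell_i(Xz)/\ell_i(c)\ \text{ and of }\ t^2\rho^{-2}\langle F,Xz\rangle.
\end{gathered}\tag{4.3}
$$

The construction, including the listing of vertices by Cramer's rule, uses only arithmetic operations and sign tests. Their number, over all branches, is bounded in terms of $n$ and $m$. Each tested quantity, and each quantity in (4.3), is thus a fixed quotient of polynomials in $\rho$. The degrees are bounded in terms of $n$ and $m$, and the coefficients are convergent Laurent series in $|t|$ with finite principal parts.

For each quotient, consider all pairs of nonzero terms taken from its numerator and denominator, of orders $|t|^p\rho^q$ and $|t|^{p'}\rho^{q'}$ with $q\ne q'$. The solutions $\alpha>4/3$ of $p+q\alpha=p'+q'\alpha$, together with $4/3$, will be called *break exponents*. Their values depend on the data, but their number is at most some $N=N(n,m)$.

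**Lemma 4.1.** *Let $\tau_j\to0$ and $\log\rho_j/\log\tau_j\to\alpha_\infty\in[4/3,\infty]$. Let $\alpha$ be the largest break exponent not exceeding $\alpha_\infty$. Along a subsequence, there are functions $\rho(t)=k_j|t|^\alpha$ with the following properties, uniformly for $\tau_j/2\le|t|\le2\tau_j$.*

*We have $\rho_j\le\rho(t)\le C\rho_j$, and the construction follows a single branch. Each quantity $\varphi$ in (4.3) either vanishes identically, or converges and satisfies*

$$
\theta\varphi/\varphi\to\gamma(\varphi)\ge0,\qquad\theta^2\varphi/\varphi\to\gamma(\varphi)^2,\qquad\theta\varphi\to0,\qquad\theta^2\varphi\to0.
$$

*Proof.* Take $k_j=\rho_j(2/\tau_j)^\alpha$.

First let $\alpha_\infty>\alpha$. Each nonzero polynomial then has one dominant term. Each nonzero quotient is therefore asymptotic to a constant times $|t|^p\rho^q$, and $\theta$ may be applied twice to this relation. In particular its sign is fixed, and $\gamma=p+q\alpha$. Unless $p=q=0$, the function $\alpha'\mapsto p+q\alpha'$ has no zero between $\alpha$ and the next break exponent (or $\infty$). For a bounded quotient it must be positive there. Then $\varphi\to0$ and $\gamma\ge0$.

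Now let $\alpha_\infty=\alpha$, so that $\log k_j=o(\log\tau_j)$. We may assume that $k_j$ has a limit in $[0,\infty]$. If the limit is finite and positive, replace every $k_j$ by twice the limit. Each polynomial is then a finite sum of Laurent series multiplied by real powers of $|t|$. It vanishes identically or has a leading term. If the limit is $0$ or $\infty$, one term again dominates. In both cases a nonzero quotient is asymptotic to a constant times $k_j^q|t|^\gamma$, and $\theta$ may be applied twice. Boundedness forces convergence and $\gamma\ge0$, with $\varphi\to0$ if $\gamma>0$. $\square$

Call the numbers $\max\{1/3,\alpha-3/2\}$, with $\alpha$ a break exponent, *thresholds*. Put

$$\mathcal E=\tfrac12\langle M\dot y,\dot y\rangle+|\langle F,y\rangle|+U.$$

A trial pair is *$\omega$-close at $t$* if $\mathcal E(t)\le\omega^2$ and $|y(t)|\le2|t|\omega$.

**Lemma 4.2.** *Under (H1) and (H2), there are an absolute constant $K\ge1$ and a number $\eta>0$ with the following property. Let $0<\tau\le\eta$ and $\omega=\tau^\beta$ with $\beta\ge1/3$. Let $b$ be the largest threshold not exceeding $\beta$. According to the side, put*

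$$
\Delta=[\tau,2\tau],\ \ \omega'=2^{b/2}\omega,\qquad\text{or}\qquad\Delta=[-\tau,-\tau/2],\ \ \omega'=2^{Kb}\omega.
$$

*Suppose that a trial pair is $\omega$-close at the left endpoint of $\Delta$, and that*

$$
\varepsilon\le(\tau\omega)^2,\qquad\int_\Delta\langle g^-,d\lambda\rangle\le\eta\tau\omega^2.\tag{4.4}
$$

*Then it is $\omega'$-close throughout $\Delta$.*

*Proof.* Suppose that there are counterexamples with $\eta=\eta_j\to0$. We drop the index $j$ and assume that $b$ is constant and $1+\beta\to\alpha_\infty$. Apply Lemma 4.1 with $\rho_j=10\tau\omega'$. For large $j$ we have $b\ge\max\{1/3,\alpha-3/2\}$, whence

$$
(\alpha-2)^+<b,\qquad\alpha\le6b.\tag{4.5}
$$

If the pair is $\omega'$-close at $t$, then $y(t)$ satisfies the first two conditions defining $Q$ strictly. The conditions $\ell_i\ge0$ follow from $\|y\|_\infty\le\rho$ and $H_i\ge-\varepsilon\geq-\rho^2$. Since $y$ is continuous, it suffices to prove $\omega'$-closeness on the largest initial subinterval of $\Delta$ on which $y(t)\in Q$. We work on that closed subinterval.

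*The test function.* Put $B=(\theta X)X^{-1}-\alpha\,\mathrm{Id}$. Then

$$
B=(\theta Y)Y^{-1}+Y\operatorname{diag}\Big(\frac{\theta(d_k/\rho)}{d_k/\rho}\Big)Y^{-1},\qquad By=\rho\,\theta(X/\rho)X^{-1}y.
$$

The columns of $Y$ are orthogonal and have maximum norm one. Also $\gamma(d_k/\rho)+\gamma(\rho^2/d_k)=\alpha$. Lemma 4.1 therefore gives

$$
B\to B_0,\qquad\theta B\to0,\qquad By=o(\rho)\ \text{ on }Q,\tag{4.6}
$$

where $B_0$ is symmetric with eigenvalues in $[0,\alpha]$.

Let $\alpha'=0$ if $t>0$, and $\alpha'=\alpha$ if $t<0$. With constants $\delta=\delta_j\to0$ to be chosen, set

$$
r=\frac{By}t+\frac{\delta(c-y)-\alpha'y}{|t|}=\frac{(\theta X)X^{-1}y}t+\frac{\delta(c-y)-(\alpha-\alpha')y}{|t|}.
$$

The second expression shows that $r$ moves $y$ with the frame $X$ and contracts it towards the points $c$ and $0$ of $Q$. By (4.6) and $\theta c=O(\rho)$, along the trial pair we have

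$$
r=\alpha'y/t+o(\omega),\qquad t\dot r=B_0\dot y+\alpha'(\dot y-y/t)+o(\omega+|\dot y|).\tag{4.7}
$$

*The constraint terms.* Let $(\varphi,\psi)$ be either $(\ell_i,\ell_i(c))$ or $(\langle F,\cdot\rangle,\rho^2/t^2)$. By Lemma 4.1, $\theta[\varphi(Xz)/\psi]\to0$ uniformly for $z\in[-1,1]^n$. Hence, on $Q$,

$$
\varphi_t+\varphi_yr=\frac{(\theta\psi/\psi)\varphi+o(\psi)}t+\frac{\delta(\varphi(c)-\varphi)+(\alpha-\alpha')(\varphi(0)-\varphi)}{|t|}.\tag{4.8}
$$

Let $\delta$ tend to zero so slowly that $\delta\ell_i(c)$ dominates the term $o(\ell_i(c))$ for each $i$. As $\ell_i(0)\ge0$, we get $\ell_{i,t}+A_ir\ge-C\ell_i/|t|$.

Now $H_i=\ell_i-g_i^--C_0\rho^2+q_i(t,y)$, where $q_i$ and $q_{i,t}$ are $O(|y|^2)$ and $q_{i,y}=O(|y|)$. Moreover $\theta g_i^-=O(g_i^-)$. It follows that

$$
H_{i,t}+H_{i,y}r\ge-\frac C\tau\big(H_i^++g_i^-+\rho^2\big).
$$

By (1.2), (4.4) and the bound on the mass of $\lambda$, the first term on the right of (3.2) is at most $o(\omega^2)$.

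For $\varphi=\langle F,\cdot\rangle$ we have $\theta\psi/\psi=2\alpha-2$. The coefficient of $\varphi/|t|$ in (4.8) is then $\alpha-2$ for $t>0$, and $2-2\alpha$ for $t<0$. By (4.2), $\langle F,y\rangle\ge-o(\omega^2)$. Hence $E=\mathcal E+o(\omega^2)$ and

$$
\langle\dot F,y\rangle+\langle F,r\rangle\le\frac{(\alpha-2)^+}{|t|}\mathcal E+o(\omega^2/\tau).\tag{4.9}
$$

The remainders in (3.2) are $o(\omega^2+\sup\mathcal E)$, and $M$ tends to the identity.

*The case $t>0$.* Here $\alpha'=0$. Since $B_0$ is positive semidefinite, (3.2), (4.7) and (4.9) give

$$
\mathcal E(t)\le\omega^2+(\alpha-2)^+\int_\tau^t\mathcal E(s)\frac{ds}s+o(\omega^2+\sup\mathcal E).
$$

By Gronwall's inequality and (4.5), $\sup\mathcal E\le(2^{(\alpha-2)^+}+o(1))\omega^2\le\omega'^2$. Then $|\dot y|\le2\omega'$, so $|y(t)|\le2t\omega'$.

*The case $t<0$.* Put $P=\mathcal E+\alpha^2|y|^2/t^2$, so that $P(-\tau)\le5\alpha^2\omega^2$. Below, $K_1,K_2,K_3$ are absolute constants. By (4.7), up to terms $o(\omega^2+P)$,

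$$
|\langle M\dot y,r\rangle|\le\tfrac12\mathcal E+\alpha^2|y|^2/t^2,\qquad|t\langle M\dot y,\dot r\rangle|+\big|\theta(\alpha^2|y|^2/t^2)\big|\le K_1\alpha P.
$$

Thus (3.2) and (4.9) give

$$
P(t)\le K_2P(-\tau)+K_2\alpha\int_{-\tau}^tP(s)\frac{ds}{|s|}+o(\omega^2+\sup P).
$$

It follows that $\sup P\le K_3\alpha^22^{K_2\alpha}\omega^2$. Take $K$ such that $K_3\alpha^22^{K_2\alpha}\le2^{K\alpha/3}$ for all $\alpha\ge1$. By (4.5), $P\le\omega'^2$, which implies $\omega'$-closeness.

In both cases we have reached a contradiction. $\square$

**Proposition 4.1.** *Assume (H1), (H2) and $g\ge0$, and put $\kappa_1=(2K+2)^{-N}/16$. If $\tau_0=2^{-l_0}$ is small enough, then $D(t)\le CD(s)^{\kappa_1}$ on the interval in (H1), where $s$ is its left endpoint.*

*Proof.* It suffices to show that $D(s)\le\varepsilon_0$ implies $D\le C\varepsilon_0^{\kappa_1}$ for small $\varepsilon_0>0$. We iterate Lemma 4.2, writing $\tau=2^{-l}$ and $\omega=2^{-W}$, so that $\beta=W/l$. The second condition in (4.4) is void. A *stage* is a maximal run of steps with the same $b$. In both iterations $\beta$ is monotone, so there are at most $N$ stages.

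On the right, let $L$ be the largest integer with $\varepsilon_0\le2^{-3L}$. By (4.1), $D\le C2^{-L/2}$ on $[0,2^{-L}]$, and the pair is $2^{-L/3}$-close at $2^{-L}$. Starting from $(L,L/3)$, each step replaces $(l,W)$ by $(l-1,W-b/2)$. Both $\beta$ and $\tau\omega$ increase, so (4.4) persists. A stage starting at $(l,W)$ has at most $l\le W/b$ steps, and so it at most halves $W$. Hence $W\ge2^{-N}L/3$ until $\tau_0$ is reached.

On the left, take $l_0\ge2K$. At $-\tau_0$ the pair is $\omega$-close with $\omega=\varepsilon_0^{1/8}$. Each step replaces $(l,W)$ by $(l+1,W-Kb)$. While $\beta\ge1/3$ we have $(\tau\omega)^2\ge\omega^8\ge\varepsilon_0$, so (4.4) holds.

Consider a stage starting with $W=W_0$. Before each of its steps, $bl\le W$ and $W\ge W_0-Kbl$, so $W\ge W_0/(K+1)$. The step itself at most halves $W$, because $Kb\le KW/l$. Thus a stage divides $W$ by at most $2K+2$, and $\omega\le\varepsilon_0^{2\kappa_1}$ throughout.

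The iteration stops when $\beta<1/3$. At that point $\tau<\omega^3$ and $D(-\tau)\le C\omega$. Estimate (4.1), with $C\omega$ in place of $\tau$, gives $D\le C\omega^{1/2}$ on $[-\tau,0]$. $\square$

## 5. Analyticity of the base motion

It remains to verify (H1) and (H2) for an impact-free motion. We first construct an analytic solution of a penalized system. For $t>0$ and $g\in\mathbf R^m$, let

$$
\mathcal B(g)=\{\mu\in[0,1/t]^m\mid\mu_i=0\text{ if }g_i>0,\ \ \mu_i=1/t\text{ if }g_i<0\}.
$$

If $\mu\in\mathcal B(g)$ and $\mu'\in\mathcal B(g')$, then $\langle\mu,g\rangle\le0$ and $\langle\mu-\mu',g-g'\rangle\le0$.

**Lemma 5.1.** *Let $G(0,x^0)\ge0$, and let $G_{i,t}+G_{i,x}v^0\ge0$ at $(0,x^0)$ for each active $i$. Then there is an analytic arc $a$ with $a(0)=x^0$, $\dot a(0)=v^0$ and $F(t)\in A(t)^T\mathcal B(g(t))$ for small $t>0$.*

*Proof.* We may assume that $M(0,x^0)$ is the identity.

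*A formal solution.* Start from $p^2=x^0+tv^0$. Given a polynomial $p^k$, let $g^k,A^k,F^k$ be the functions (1.3) for this arc, and consider the system

$$
k(k-1)t^{-2}y+F^k=(A^k)^T\mu,\qquad\mu\in\mathcal B(g^k+A^ky).\tag{5.1}
$$

For each $t$, this is the optimality system of a strongly convex piecewise quadratic function. Its solution set is a nonempty finite union of polytopes. Vertices are given by Cramer's rule, and meromorphic germs have constant signs for small $t>0$. So (5.1) has a solution $(y^k,\mu^k)$ that is meromorphic at $0$.

We claim that $y^k=O(t^k)$. For $k=2$, the hypothesis gives $(g^2)^-=O(t^2)$. Hence $\langle\mu,A^2y\rangle\le-\langle\mu,g^2\rangle\le Ct$, and (5.1) gives $2t^{-2}|y|^2\le C|y|+Ct$. Thus $y=O(t^{3/2})$. Since its order is an integer, $y=O(t^2)$.

Suppose that $y^k=t^k\xi+y'$ with $\xi\in\mathbf R^n$ and $y'=O(t^{k+1})$. Set $p^{k+1}=p^k+t^k\xi$. Then

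$$F^{k+1}=F^k+k(k-1)t^{k-2}\xi+O(t^{k-1}),\qquad A^{k+1}=A^k+O(t^k),$$

and therefore

$$
\begin{gathered}
(k+1)kt^{-2}y'+F^{k+1}-(A^{k+1})^T\mu^k=O(t^{k-1}),\\
g^{k+1}+A^{k+1}y'=g^k+A^ky^k+O(t^{2k}).
\end{gathered}
$$

Compare this with (5.1) for $k+1$. By the monotonicity property of $\mathcal B$, the difference $z=y^{k+1}-y'$ satisfies $t^{-2}|z|^2\le Ct^{k-1}|z|+Ct^{2k-1}$. So $z=O(t^{k+1/2})$, and hence $z=O(t^{k+1})$. This proves the claim.

The polynomials $p^k$ define a formal series $\hat x$, with associated series $\hat g,\hat A,\hat F$. Order the field of formal Laurent series by the sign of the leading coefficient. We have $\hat g=g^k+A^ky^k+O(t^k)$, so $\mu^k\in\mathcal B(\hat g)$ for large $k$. Also $\hat F-\hat A^T\mu^k=O(t^{k-1})$.

By Fourier–Motzkin elimination, $\hat A^T\mathcal B(\hat g)$ is described by finitely many nonstrict linear inequalities. A violated inequality stays violated under perturbations of sufficiently high order. Hence $\hat F=\hat A^T\hat\mu$ for some $\hat\mu\in\mathcal B(\hat g)$. Choose $\hat\mu$ so that $J=\{i\mid0<\hat\mu_i<1/t\}$ is minimal. Then $\hat g_J=0$, and $\hat A_J$ has independent rows over this field.

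*Convergence.* Choose a maximal square submatrix $\hat P$ of $\hat A_J$ whose determinant has the least order $\iota$. By Cramer's rule, $\hat P^{-1}\hat A_J$ is a power series. Take a Laurent polynomial $R=\hat P^{-1}+O(t)$. Then $t^\iota R$, $R^{-1}$ and $R\hat A_J$ are power series, and the last has full row rank at $t=0$. (If $J=\emptyset$, put $\iota=0$ and omit $\Gamma$ and $\nu$ below.)

Let $q=\iota+2$, and let $p,\pi$ be the truncations of $\hat x,\hat\mu$ after degree $q$. Substitute

$$x=p+t^qu,\qquad\dot x=\dot p+t^{q-1}(\theta u+qu),\qquad\mu_J=\pi_J+t^{q-2}R^T\nu.$$

We obtain a power series solution, with $u(0)=0$, of

$$
M(\theta+q)(\theta+q-1)u+\Psi(t,u,\theta u)=\Gamma_u^T\nu,\qquad\Gamma(t,u)=0,\tag{5.2}
$$

where $\Gamma=t^{-q}RG_J$ and $\Psi=t^{2-q}(M\ddot p+\Phi-G_x^T\pi)$.

The derivative $\Gamma_u=R\hat A_J+O(t^2)$ has no pole at $t=0$, and neither do the derivatives of $\Psi$ in $u$ and $\theta u$. So the polar parts of $\Gamma$ and $\Psi$ depend on $t$ only. They vanish, because (5.2) has a power series solution. Thus $\Gamma$ and $\Psi$ are analytic.

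Apply $\theta^2$ to the equation $\Gamma=0$. The matrix

$$\begin{pmatrix}M&-\Gamma_u^T\\ \Gamma_u&0\end{pmatrix}$$

is nonsingular at the origin, so $\theta^2u$ and $\nu$ are analytic functions of $t$ and $z=(u,\theta u)$. In particular, $\theta z=V(t,z)$ with $V$ analytic.

Formal solutions of such Briot–Bouquet systems converge, and we recall the argument. Write $z=z_L+t^L\tilde z$, where $z_L$ is the Taylor polynomial of degree $L>\|V_z(0,0)\|$. Then $(\theta+L-V_z(0,0))\tilde z=t\tilde V(t,\tilde z)$ with $\tilde V$ analytic. This equation has only one power series solution. The operator on the left has an inverse that is bounded, uniformly in $s$, in the norm $\sum_j|\tilde z_j|s^j$. For small $s$, the contraction principle therefore gives a convergent solution.

So $\hat x$ and $\hat\mu$ converge, and their formal sign relations hold for small $t>0$. $\square$

**Proposition 5.1.** *An impact-free motion satisfies (H1) and (H2) on each side of every instant of $[0,T]$.*

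*Proof.* Denote the motion by $x$ and its multiplier by $\lambda$. At contact times in $(0,T]$, the derivative of $G_i(t,x(t))$ vanishes, so $w=0$. The restrictions of $x$ and their time reversals are therefore motions of analytic systems. It suffices to treat the right side of $t=0$.

Let $a$ be the arc of Lemma 5.1 with the initial data of $x$. It satisfies (H1) and (H2). Regard $(x,\lambda)$ as a trial pair with $\varepsilon=0$ and $D(0)=0$. If it is $\omega$-close at a small $\tau$, then at that instant

$$
\tau^{-1}\|g^-\|_1=-\langle\mu,g\rangle\le\langle\mu,H-g\rangle\le\langle F,y\rangle+C|y|^2/\tau\le2\omega^2.
$$

By analyticity, $g^-\le Cg^-(\tau)$ on $[\tau,2\tau]$. Since $|\lambda|((0,2\tau])\to0$, the second condition in (4.4) holds for all $\tau\le\tau_0$, where $\tau_0$ does not depend on $\omega$.

The first iteration in the proof of Proposition 4.1 now applies with arbitrarily large $L$. It gives $x=a$ on $[0,\tau_0]$. $\square$

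*Proof of Theorem 2.1.* By Proposition 5.1, the functions $g,A,F$ are analytic on each side of every instant, and $\mathcal M(t)\ne\emptyset$ on punctured neighborhoods. The sets $I$ and $I_+$ and the rank of $A_{I_+}$ are determined by the signs of finitely many polynomials in the entries of $g,A,F$. They are thus constant on punctured one-sided neighborhoods. By compactness, $S$ is finite.

Divide $[0,T]$ into at most $2S$ intervals covered by Proposition 4.1 and at most $S+1$ intervals covered by Proposition 3.1. Since $D(0)\le3\varepsilon$, composing the estimates gives (2.1) with $\kappa_0=\kappa_1^2/2$. The last assertion was proved in Proposition 3.1. $\square$

## 6. Some examples

In all examples, $M$ is the identity. The first uses the constraints of [3, Example 4.99], which were analyzed in [7, Example 4.2].

**Example 6.1.** Let $n=m=2$ and $\Phi=(-1,0)$. For an integer $p\ge1$ and $\beta\in(0,1)$, put $c=\beta/((p+1)(p+2))$ and

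$$G(t,x)=(-x_1,\ -x_1-t^px_2-ct^{2p+2}).$$

Then $a(t)=(0,-ct^{p+2})$ is an impact-free motion, and $t=0$ is its only singular instant. The set $\mathcal M(0)$ is a segment, while $\mathcal M(t)=\{(1-\beta,\beta)\}$ for $t>0$. The multiplier that persists is thus selected by a term of order $2p+2$. Nevertheless, Theorem 2.1 gives the same exponent for every $p$.

No estimate of the distance to a prescribed multiplier is possible in general. For $n=1$, $\Phi=1$ and $G=(x,x)$, an arbitrarily small shift of one constraint puts the whole load on one of the two.

**Example 6.2.** Let $n=m=2$, $\Phi=(0,1)$, $G=(x_2,x_1+x_2)$ and $a=0$. Here $S=0$ and $I_0=\{2\}$. A particle released from rest at $(-\varepsilon,\varepsilon)$ slides to the origin and arrives with velocity $(\sqrt\varepsilon,-\sqrt\varepsilon)$. After an inelastic impact, it moves on with velocity $(\sqrt\varepsilon,0)$. So the exponent $1/2$ is optimal, even for positions, and the condition $I_0=\emptyset$ cannot be dropped from the Lipschitzian estimate.

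**Example 6.3.** Let $n=1$, $m=2$, $\Phi=\sin t$, $G=(1-x,1+x)$ and $a(t)=\sin t$ on $[0,S\pi]$. The singular instants are $t_k=(k-1/2)\pi$, $k=1,\dots,S$. Consider the motion with elastic impacts and $x(0)=\varepsilon$, $\dot x(0)=1$. Between impacts, $y=x-a$ is affine.

Suppose that, on approaching $t_k$, $y$ has the sign of $a(t_k)$ and exact order $\delta$, and that $\dot y=O(\delta)$. Then an impact occurs at a speed of exact order $\sqrt\delta$. After it, $\dot y$ has that order and points towards the other constraint. The same situation thus recurs at $t_{k+1}$, with $\sqrt\delta$ in place of $\delta$. The final error has order $\varepsilon^{2^{-S}}$.

Hence the exponent in (2.1) must decay exponentially in $S$. We do not know the best value of $\kappa_0$, and the value given by the proof is very small.

Finally, neither of the two main hypotheses can be omitted. For $C^\infty$ data, the examples of [4, 13] (see also [1]) give a resting motion and a second motion with the same initial data, so (2.1) fails with $\varepsilon=0$. For $\Phi=0$ and $G=x$, both $|1-t|$ and $(1-t)^+$ are motions, so the residual (1.2) cannot control the error past an impact. Prescribing an impact law does not restore the bound in general, since simultaneous impacts can destroy even continuous dependence [1, 12].
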